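# Central Symmetry and the Packing of Thin Rectangles within Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The area wasted by an optimal packing of identical, freely rotated $a\times b$ rectangles in a planar convex region is studied. Let the region be fixed, let $a\to0$, and let $b=a^\sigma$ for a fixed $\sigma>1$. Parallel rows waste an area $O(a)$. It is proved that rotations improve this by a power of $a$ if and only if the region is centrally symmetric. The waste is $O(a^2+\sqrt{ab})$ in a symmetric region and $a^{1+o(1)}$ in every other one. Some bounded number of rotation angles gives a power saving if and only if the region is a centrally symmetric polygon. A further bound, obtained by rolling a sphere along the boundary, extends a classical bound for orthogonal pallet loading to arbitrary rotations and shows that the term $a^2$ cannot be removed.

**Keywords:** Packing of rectangles, free rotations, convex regions, wasted area, central symmetry, tiling invariants.

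## 1 Introduction

Cutting identical rectangular pieces from a given region, or loading them into it, is one of the basic problems of cutting and packing. Most of the literature deals with orthogonal patterns on a rectangular pallet. In that setting, the colouring argument of de Bruijn [7, 19] and its refinements [3] explain why some area must be lost. For more general pieces or containers the problem is computationally hard. See, for example, [1, 2].

In [5], Birgin, Martínez, Mascarenhas and Ronconi removed two of the usual restrictions. Their Method of Sentinels, developed further in [15], gives a smooth model in which the container is any convex region and each rectangle has its own angle of rotation. Models for orthogonal patterns in convex regions are given in [4, 6]. Since the angles make the optimization harder, one would like to know in which regions they pay off, how much they save, and whether a short list of angles would do as well.

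Asymptotic answers are known for squares in a square. In [10], Erdős and Graham showed that tilted squares of side $a$ can be packed in a unit square with waste $O(a^{15/11})$, instead of the obvious $O(a)$. In [8] the bound $O(a^{7/5})$ is obtained. In [16], Roth and Vaughan proved a lower bound of order $a^{3/2}$ when $1/a$ is bounded away from the integers. The constructions use the right angles of the container. The lower bound uses the hole that appears when two squares meet at an angle. Thin rectangles can follow an oblique wall with a very fine staircase, so the holes forced locally become negligible as the width decreases. For thin rectangles in a general convex region, we know of no earlier determination of the order of the waste.

The present paper shows that the deciding property is central symmetry. Fix the region and let the rectangles be $a\times a^\sigma$, with $\sigma>1$ fixed and $a\to0$.

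- If the region is not centrally symmetric, the optimal waste is $a^{1+o(1)}$. Parallel rows already have the optimal exponent.
- If it is centrally symmetric, the waste is $O(a^{\min\{2,(1+\sigma)/2\}})$.
- Unless it is a centrally symmetric polygon, any fixed number of angles leaves the waste at $a^{1+o(1)}$.

These statements follow from inequalities that hold for all $0<b\le a$.

Several classical ideas are used. The construction starts from the dissection of a symmetric polygon into parallelograms (see [12]). The obstruction is a quantitative form of the dissection invariants of Hadwiger and Glur [11]. These invariants do not bound the waste directly, because many tiny holes can carry a large invariant with almost no area. The main work is to overcome this difficulty. It is done by repeated cancellation in planar diagrams, which are modelled on those of small cancellation theory [14]. The bound obtained by rolling a sphere is a metric version of the boundary-word method of Conway and Lagarias [9], which Kenyon [13] applied to rectangles with an integer side.

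The text is arranged as follows. Section 2 describes the packings of symmetric regions. Section 3 presents the lower bounds and the resulting classification. Section 4 discusses examples, and Section 5 contains conclusions and open questions. The proofs are gathered in the Appendix.

## 2 Using Symmetry for Packing

A *region* is a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior. Its area is $|\Omega|$ and its perimeter is $P$. Let $0<b\le a$. A *packing* is a family of $a\times b$ rectangles in $\Omega$ with disjoint interiors, and its *waste* is the uncovered area. The *direction* of a rectangle is the line through the origin parallel to its sides of length $a$.

We write $W$ for the least waste of a packing. We write $W_k$ for the least waste of a packing with at most $k$ directions, which may be chosen freely. The largest number of rectangles that fit in $\Omega$ is $(|\Omega|-W)/(ab)$.

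The simplest pattern consists of parallel rows.

**Lemma 1** *Let $Y$ be a compact convex set of diameter at most $D$, lying between two parallel lines at distance $h$. Rectangles parallel to these lines can be packed in $Y$ with waste at most $ah+bD$.*

In particular,
$$W\le W_k\le W_1\le aP. \tag{1}$$

The term $ah$ comes from the piece left at the end of each row. It disappears if every row has a length that is a multiple of $a$. This happens in the zone swept by a convex set that is translated by such a length. A centrally symmetric polygon is a Minkowski sum of segments, so it is a union of successive zones. The staircases at the ends of the rows can be absorbed by a margin of width $b$ around each zone. Let $B$ be the closed unit disc.

**Lemma 2** *Let $Z=\sum_{j=0}^m[-v_j/2,v_j/2]$, where the lengths of $v_1,\dots,v_m$ are multiples of $a$. Then $Z+mbB$ contains a packing of total area at least $|Z|$ that uses only the directions of $v_1,\dots,v_m$.*

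Notice that the length of $v_0$ is arbitrary. It remains to inscribe a suitable polygon. Each side of an inscribed polygon cuts off a *cap*, bounded by that side and by an arc of the boundary. The *height* of the cap is measured from that side.

**Lemma 3** *Let $\Omega$ be centrally symmetric and let $k\ge1$ be an integer. There is an inscribed centrally symmetric polygon, possibly degenerate, with the following properties.*

1. *Apart from one exceptional pair, it has at most $15k$ pairs of opposite sides, and their lengths are multiples of $a$.*
2. *Its caps fall into two classes. Those of the first class, which include the caps of the exceptional pair, have total area at most $\pi a^2$. A cap of the second class with an arc of length $\ell$ has height at most $\ell/(2k)$.*

*If $\Omega$ is a polygon with $2s$ sides, then $15k$ can be replaced by $3s$, with caps of the second class of area zero.*

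We fill the polygon with zones and the caps of the second class with rows.

**Theorem 1** *Let $\Omega$ be centrally symmetric and $0<b\le a$. For every integer $k\ge1$,*
$$W_{15k}\le \pi a^2+\frac{aP}{2k}+31\,kbP. \tag{2}$$
*Consequently,*
$$W\le \pi a^2+40\sqrt{ab}\,P. \tag{3}$$
*If $\Omega$ is also a polygon with $2s$ sides, then $W_{3s}\le\pi a^2+3sbP$.*

In words, apart from one term $\pi a^2$, the waste per unit of perimeter is at most of the order of the side of a square with the same area as the rectangle. As $b\to0$, the bound tends to $\pi a^2$, however large the region is.

## 3 Lower Bounds for Planar Regions

Let $\tau$ be the counterclockwise unit tangent of $\partial\Omega$. We define the *asymmetry* of $\Omega$ by
$$\alpha(\Omega)=\sup_\psi\left|\int_{\partial\Omega}\psi(\tau)\,ds\right|, \tag{4}$$
where $\psi$ ranges over the real functions on the unit circle such that
$$\psi(-u)=-\psi(u),\qquad |\psi(u)-\psi(v)|\le|u-v|. \tag{5}$$
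These functions satisfy $|\psi|\le1$, so $\alpha(\Omega)\le P$. The asymmetry vanishes exactly when $\Omega$ and $-\Omega$ have the same distribution of tangents. By Minkowski's uniqueness theorem [17], this means that they are translates of each other. Thus $\alpha(\Omega)=0$ if and only if $\Omega$ is centrally symmetric.

The next two theorems involve the factor
$$\Lambda=\exp\left(C\sqrt{\log\left(2+\frac{|\Omega|}{ab}+\frac Pa\right)}\right), \tag{6}$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2** *For every region and all $0<b\le a$,*
$$W\ge \frac{a\,\alpha(\Omega)}{\Lambda}-a^2.$$

**Theorem 3** *Let $k\ge1$ and $0<\eta,\rho\le1$. Suppose that, for any $k+2$ lines, the part of $\partial\Omega$ where $\tau$ makes an angle of at least $\eta$ with all of them has length at least $\rho P$. Then, for all $0<b\le a$,*
$$W_k\ge\frac{\rho^2\eta\,aP}{\Lambda}-a^2.$$

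Combining these bounds with Theorem 1, we obtain the classification.

**Corollary 1** *Fix a region $\Omega$ and a number $\sigma>1$. Let $b=a^\sigma$ and $a\to0$.*

1. *If $\Omega$ is not centrally symmetric, then $W=a^{1+o(1)}$ and $W_k=a^{1+o(1)}$ for every $k$.*
2. *If $\Omega$ is centrally symmetric and is not a polygon, then $W=O(a^{\min\{2,(1+\sigma)/2\}})$, whereas $W_k=a^{1+o(1)}$ for every fixed $k$.*
3. *If $\Omega$ is a centrally symmetric polygon with $2s$ sides, then $W\le W_{3s}=O(a^{\min\{2,\sigma\}})$.*

Let us describe informally how Theorems 2 and 3 are proved. Take $a=1$ and draw a very fine square grid on the holes of the packing. The number of grid points measures the waste. The grid lines that reach a short side of a rectangle can be continued from the opposite side, so they may be taken to end only on long sides and on the wall. We cut the wall into pieces of length one. All grid lines now end on unit segments, and the whole picture is planar.

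If the waste is small, planarity forces most segments to share many grid lines with an almost opposite segment. Such pairs can be cancelled. When this has been repeated enough times, almost nothing remains. Therefore the pieces of the wall must have come in almost opposite pairs.

To formalize this, let $M$ be a large integer. A *diagram* on the sphere consists of the following objects.

1. *Nodes.* These are $n$ disjoint closed topological discs. Each has a unit vector $u=(u^x,u^y)$. Its boundary is parametrized by $\mathbb R/\mathbb Z$, with the node on the right.
2. *Marks.* These are distinct red and blue points on the boundaries of the nodes. A parameter interval of length $s$ contains $Ms|u^x|$ red marks and $Ms|u^y|$ blue marks, each count with an error of at most 2. Red marks have the sign of $u^x$ and blue marks have the sign of $u^y$. There are no marks of a colour whose coordinate is zero.
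3. *Wires.* These are red and blue simple curves outside the nodes. Each joins two marks of its own colour and of opposite signs. Wires of the same colour are disjoint. Wires of different colours meet only in finitely many transversal crossings.

A mark is *free* if no wire ends on it. Given $0<\delta\le1$, we put
$$A=\frac{\#\text{crossings}}{M^2},\qquad V=\frac{\#\text{free marks}}{M},\qquad E=V+\frac A\delta. \tag{7}$$
The *mismatch* of two nodes with vectors $u$ and $v$ is $|u+v|$. The mismatch $\theta(\gamma)$ of a wire $\gamma$ is that of its end nodes. In the next three lemmas, $o(\cdot)$ refers to $M\to\infty$, with the packing, the number of nodes and $\delta$ fixed.

A *step* moves counterclockwise along $\partial\Omega$ to the first point at distance $a$ from its starting point. Starting anywhere, take steps for as long as this is possible without passing the initial point. This gives an inscribed polygon with $p\le P/a$ sides of length $a$, called the *wall sides*, and a last side of length less than $a$.

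**Lemma 4** *Let $a=1$ and $P>100$. Consider a packing with waste $w$ of $N$ pairwise disjoint rectangles in the interior of $\Omega$. There is a diagram with*
$$A\le w+\pi+o(1),\qquad V\le2+o(1),$$
*whose nodes are as follows. Each rectangle gives two nodes, with opposite vectors along its direction. Each wall side gives a wall node, whose vector is that side oriented counterclockwise.*

*The wires and the nodes of the rectangles lie in a closed topological disc $S$. The wall nodes are attached to $\partial S$ from outside, in the order of the sides.*

**Lemma 5** *In any diagram, and for either colour, one can set aside at most $3\delta nM$ wires so that the remaining wires of that colour satisfy*
$$\sum_\gamma\theta(\gamma)\le32ME+o(M).$$

We call the remaining wires *regular*. The next lemma carries out one round of cancellations.

**Lemma 6** *There is an absolute constant $K\ge2$ with the following property. Let $q$ nodes of a diagram be declared protected. One can remove pairs of unprotected nodes, with total mismatch at most $KE+o(1)$, and obtain a diagram with*
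$$n'\le K(\delta n+E+q)+o(1),\qquad E'\le KE+o(1).$$
*The new wires run along old wires, or in arbitrarily small neighbourhoods of the removed nodes and of wires joining them.*

It is essential that $K$ does not depend on $\delta$. Each round multiplies the number of nodes by about $K\delta$, but multiplies $E$ only by $K$. Balancing $\delta$ against the number of rounds produces the factor $\Lambda$.

The last part of this section concerns the term $a^2$ in Theorem 1. Let $\mathbf i,\mathbf j,\mathbf k$ be the quaternion units. For a Lipschitz path $(x(t),y(t))$, let $Q$ be the final value of the solution of
$$Q'=\frac\pi a\,Q\,(x'\,\mathbf i+y'\,\mathbf j),\qquad Q(0)=1. \tag{8}$$
This unit quaternion records the rotation of a sphere of circumference $a$ rolled along the path. A segment of length $a$ gives $Q=-1$, whatever its direction. Put $\|Q\|=\arccos(\operatorname{Re}Q)$.

**Theorem 4** *For every region and all $0<b\le a$,*
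$$W\ge\frac{a^2}{2\pi^2}\,\|Q(\partial\Omega)\|.$$
*In particular, for an $L_1\times L_2$ rectangle,*
$$W\ge\frac{a^2}{\pi^2}\arcsin\left|\sin\frac{\pi L_1}a\,\sin\frac{\pi L_2}a\right|, \tag{9}$$
*and for a disc,*
$$W\ge\frac{a^2}{2\pi}\operatorname{dist}\left(\sqrt{1+P^2/a^2},\ 2\mathbb Z+1\right). \tag{10}$$

## 4 Examples

The examples below are consequences of the theorems, and no computation is involved. The constants in Theorems 1–3 have not been optimized, and we do not claim that these bounds are useful for instances as small as those in [5].

### 4.1 Polygons

Problems 19–23 of [5] use equilateral triangles. Regard $u$ as a complex number and take $\psi(u)=\operatorname{Re}(u^3)/3$, with one side of the triangle horizontal. This gives $\alpha(\Omega)\ge P/3$, so
$$\frac{aP}{3\Lambda}-a^2\le W\le aP.$$
More generally, let $b=a^2$. A regular polygon with an odd number of sides has waste $a^{1+o(1)}$, and one with an even number of sides has waste $O(a^2)$.

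For a rectangular pallet, integrating $e^{2\pi i(x+y)/a}$ as in [7, 19] shows that orthogonal patterns waste at least $(a/\pi)^2|\sin(\pi L_1/a)\sin(\pi L_2/a)|$. Since $\arcsin t\ge t$ on $[0,1]$, inequality (9) shows that this bound survives arbitrary rotations.

### 4.2 Discs

A disc satisfies the hypothesis of Theorem 3 with $\rho=1/2$ and $\eta=\pi/(4(k+2))$. Applying (2) with $\lfloor k/15\rfloor$ in place of $k$, we get
$$\frac{\pi\,aP}{16(k+2)\Lambda}-a^2\le W_k\le\frac{21\,aP}k\qquad\text{for }15\le k\le\min\{\sqrt{a/b},\,P/a\}.$$
These bounds quantify the cost of discretizing the angles. In the regime of Corollary 1, with $k$ in this range and $k\le a^{-c}$ for some $c<1$, we have $W_k=a^{1+o(1)}/k$.

If $b\le a^3$ and the disc is fixed, then (3) and (10) give $W=O(a^2)$ and $\limsup_{a\to0}W/a^2\ge1/(2\pi)$. So the exponent 2 is exact.

## 5 Conclusions

For rectangles $a\times a^\sigma$ with $\sigma>1$ in a fixed convex region, rotations save a power of $a$ exactly when the region is centrally symmetric. In the symmetric regions that are not polygons, no bounded list of angles achieves such a saving. Thus the freely varying angles of [5] are needed in those regions.

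Three questions remain open. The first is whether $\Lambda$ can be replaced by a constant. Because of this factor, Theorems 2 and 3 say nothing when $b\to0$ with $a$ and $\Omega$ fixed, and they do not separate the three cases when $a/b$ is bounded. The second is whether the term $\sqrt{ab}\,P$ is necessary for the disc, which matters for $1<\sigma<3$. The third is to find the corresponding classification for thin rods in three-dimensional convex regions.

## 6 Appendix: Proofs of Sections 2 and 3

The lemmas of each section are proved before the theorems that use them. The *turning* of an arc of $\partial\Omega$ is the total rotation of $\tau$ along the open arc, corners included.

We use the following observation several times. Suppose that an arc with turning $\varphi$ stays within distance $a$ of its first point, as the arc of a step does. Its cap lies in a sector of radius $a$ and angle at most $\varphi$, between the initial tangent and the chord. The cap is also a convex subset of a disc of radius $a$. Hence
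$$\text{area of the cap}\le a^2\varphi/2,\qquad\text{length of the arc}\le2\pi a. \tag{11}$$

**Proof of Lemma 1.** Let the two lines be horizontal, and put $Y_b=\{z\in Y: z+(0,b)\in Y\}$. Each vertical chord is shortened by at most $b$, so $|Y_b|\ge|Y|-bD$.

Choose $t$ uniformly in $[0,b)$. Over the chord of $Y_b$ at each height in $t+b\mathbb Z$, erect a row of height $b$. These rows lie in $Y$ and have disjoint interiors. Their expected total area is $|Y_b|$, and their expected number is at most $h/b$. Filling a row with rectangles loses less than $ab$. So some $t$ gives waste at most $bD+ah$. •

**Proof of Lemma 2.** After a translation, we may work with $Z_j=\sum_{i\le j}[0,v_i]$. We show by induction that $Y_j=Z_j+jbB$ contains a packing of area at least $|Z_j|$. This is clear for $j=0$, since $|Z_0|=0$.

For the induction step, choose coordinates in which $v_j=(L,0)$ with $L>0$. If $h$ is the height of $Z_{j-1}$, then $|Z_j|=|Z_{j-1}|+Lh$. Take $\lceil h/b\rceil$ adjacent horizontal strips of height $b$, each meeting $Z_{j-1}$. In each strip, let $z$ be a rightmost point of $Y_{j-1}$, and place a row of $L/a$ rectangles starting at the abscissa of $z$.

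This row does not overlap $Y_{j-1}$. It lies within distance $b$ of the segment $[z,z+v_j]$, hence in $Y_j$. The new rows have total area at least $Lh$. •

**Proof of Lemma 3.** Let the centre be the origin. We choose vertices along the half of the boundary from a point $x_0$ to $-x_0$, and then add their negatives. The vertices are chosen in stages.

Suppose that a stage starts at $x$. Let $y$ be the end of the longest arc from $x$ that has length at most $P/k$, has turning at most $1/k$, and does not pass $-x_0$. Along this arc, the distance from $x$ increases at a rate of at least $\cos1>1/2$. Let $z$ be its last point whose distance from $x$ is a multiple of $a$. The arc from $z$ to $y$ has length less than $2a$.

Make $z$ a vertex if $z\ne x$. Then take two steps from $z$, making their endpoints vertices. If a step is impossible without passing $-x_0$, join the current vertex to $-x_0$ by the exceptional side and stop.

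Each step uses an arc of length at least $a$, so a completed stage ends strictly beyond $y$. By the choice of $y$, it uses length at least $P/k$ or turning at least $1/k$. The half boundary has length $P/2$ and turning at most $\pi$. Therefore there are at most $k/2+\pi k+1\le5k$ stages, each with at most three nonexceptional sides.

The caps of the steps and of the exceptional sides form the first class. By (11), their total area is at most $\pi a^2$. On an arc from $x$ to $z$, every tangent makes an angle of at most $1/k$ with the chord. If the arc has length $\ell$, each of its points is within arc length $\ell/2$ of an end. So its cap has height at most $\ell/(2k)$.

For a polygon, let $x_0$ be a vertex and let $y$ be the first vertex of $\Omega$ after $x$. There are then at most $s$ stages, and the arcs from $x$ to $z$ are straight. •

**Proof of Theorem 1.** Put $r=15kb$ and $\Omega'=\{z:z+rB\subset\Omega\}$. The inner parallel sets of $\Omega$ are convex, with perimeter at most $P$. The coarea formula therefore gives $|\Omega|-|\Omega'|\le rP$. If $\Omega'$ has empty interior, the empty packing satisfies (2).

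Otherwise, $\Omega'$ is a centrally symmetric region. Inscribe in it the polygon $Z$ of Lemma 3. Up to translation, $Z$ is the sum of one segment for each pair of opposite sides. By Lemma 2, the set $Z+rB\subset\Omega$ contains a packing of area at least $|Z|$.

Consider a cap of the second class, with an arc of length $\ell$. Its diameter is at most $\ell$. Discard its part of height at most $r$, which has area at most $r\ell$. The rest is disjoint from $Z+rB$. By Lemma 1, it can be filled with rows parallel to the side of the cap, with waste at most $a\ell/(2k)+b\ell$. No new direction is used.

The caps have disjoint interiors and, together with $Z$, cover $\Omega'$. Hence the total waste is at most
$$rP+\pi a^2+\left(r+b+\frac a{2k}\right)P,$$
which gives (2). Taking $k=\lceil\sqrt{a/(62b)}\,\rceil$, the last two terms of (2) add up to at most $(8\sqrt{ab}+31b)P$. This proves (3).

For a polygon, take $r=3sb$. Then $\Omega'$ has at most $2s$ sides, no cap needs to be filled, and the waste is at most $rP+\pi a^2$. •

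The proofs of Lemmas 4 and 6 use the following lemma.

**Lemma 7** *Suppose that two opposite sides of a topological rectangle carry marks distributed as on parameter intervals of the same length $s\le1$, for unit vectors $u$ and $v$. Then the marks of one side can be joined to those of the other by wires inside the rectangle, with $o(M^2)$ crossings and at most $2M|u+v|+o(M)$ marks left unjoined.*

**Proof of Lemma 7.** Cut the rectangle into $m=\lceil\sqrt M\,\rceil$ slices, each meeting both sides in parameter intervals of length $s/m$. In each slice and for each colour, join as many marks of opposite signs as possible, in order, by straight segments.

The number of red marks left in a slice is the absolute value of their signed sum, which is at most $M|u^x+v^x|/m+4$. The same holds for blue. Each slice has $O(\sqrt M)$ segments and hence $O(M)$ crossings. Summing over the slices proves the lemma. •

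**Proof of Lemma 4.** For each cap of positive area of the inscribed polygon, glue a second copy of that cap to $\Omega$ along its arc. The result is a closed topological disc $S$ with a natural map to the plane. This map sends $\partial S$ to the inscribed polygon, traversed counterclockwise.

Take a square grid with spacing $1/M$ in general position, with red vertical lines and blue horizontal lines. Pull it back to $S$ and erase the parts inside the rectangles. By (11), the number of crossings is at most $(w+\pi+o(1))M^2$.

Orient the boundary of the remaining surface so that the surface is on the left. Call an endpoint of a red curve positive if the abscissa increases there along the boundary, and negative otherwise. Use the ordinate for blue curves. These curves are level curves, so each one that is not closed joins endpoints of opposite signs. On a unit side with vector $u$, the endpoints are distributed as the marks of a node with that vector.

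Inside each rectangle, attach a node along each long side, leaving a corridor between the two nodes. Through this corridor, join the endpoints on the two short sides, using Lemma 7 with $v=-u$. Outside $S$, attach a node along each wall side, shortened slightly so that these nodes are disjoint.

Finally, erase all closed curves and all curves with an end that is not on a node. There are at most $2M+o(M)$ such ends: those on the last side of the polygon, and those left unjoined on short sides. Each of them frees at most one mark. •

**Proof of Lemma 5.** Consider the red wires. All red marks of a node have the same sign, so every wire joins two different nodes. Call two red wires *neighbours* if, together with an interval on each of their common end nodes, they bound an open quadrilateral that meets no node and no red wire. A *band* is a maximal sequence of successive neighbours. If such a sequence closes up, which requires $n=2$, we cut it anywhere.

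Keeping one wire from each band gives a plane multigraph without loops. For $n\ge3$, add edges to connect its components. Every face then has at least three sides, and Euler's formula shows that there are at most $3n$ bands. This bound also holds for $n\le2$. We set aside the bands with fewer than $\delta M$ wires.

Consider a band with $m\ge\delta M$ wires, joining nodes with vectors $u$ and $v$. Let $X$ be the number of crossings on its wires. Let $U$ be the number of free marks, of both colours, on the two intervals that it spans. We may assume that $M$ is so large that $m\ge24$.

Choose a wire with the fewest crossings among the first $\lfloor m/3\rfloor$ wires of the band, and another among the last $\lfloor m/3\rfloor$. Together they have at most $4X/m$ crossings. They bound a quadrilateral containing no node, which meets the two end nodes in closed parameter intervals of lengths $s$ and $s'$. At least $m/3$ wires end on the first interval, so $s\ge m/(4M)$.

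We now add the signs of the marks on these two intervals. The red marks that are not free cancel in pairs. A blue wire starting there either ends on the other interval without leaving the quadrilateral, or leaves through a crossing with one of the two chosen wires. Allowing for the errors in the four counts, we get
$$M\,|su+s'v|\le U+4X/m+8.$$
Since $u$ and $v$ are unit vectors, $|s-s'|\le|su+s'v|$. Hence $s|u+v|\le2|su+s'v|$, and so
$$m\,|u+v|\le8U+\frac{32X}{\delta M}+64.$$

Different red bands span disjoint intervals and have different crossings. Summing over them gives
$$\sum_\gamma\theta(\gamma)\le8VM+32AM/\delta+192n.$$
The proof for blue wires is the same. •

**Proof of Lemma 6.** We first cancel along red wires. Let $d_i$ be the number of red marks on node $i$, and call the node *red-rich* if $d_i\ge M/2$. To each regular red wire $\gamma$ joining unprotected nodes $i$ and $j$, give the weight
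$$\omega(\gamma)=\frac1{\max\{d_i,d_j,M/2\}}\le\frac2M.$$
The weights at each node add up to at most one. The graph of these wires is bipartite, by the sign of the red marks. By the description of the matching polytope of a bipartite graph [18, Chapter 18], there is a random matching that contains each $\gamma$ with probability $\omega(\gamma)$.

We estimate the expectations of three quantities.

(i) By Lemma 5, the total mismatch of the matching has expectation at most $64E+o(1)$.

(ii) The number of crossings on its wires, divided by $M$, has expectation at most $2A\le2E$.

(iii) The third quantity is the number of unmatched, unprotected, red-rich nodes. Such a node $i$ is unmatched with probability $\sum(1/d_i-\omega)$. Here the sum runs over its red marks, and $\omega=0$ for a mark without a weighted wire.

A mark contributes at most $2/M$ if it is free, if its wire was set aside, or if its wire leads to a protected node. Any other mark is the end of a weighted wire $\gamma$ from $i$ to some $j$. Since $|d_i-d_j|\le M\theta(\gamma)+4$, it contributes at most $4(M\theta(\gamma)+4)/M^2$. Therefore the expectation is at most
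$$2V+12\delta n+2q+256E+o(1).$$

By Markov's inequality, there is a matching for which each of the three quantities is at most four times its expectation. Fix such a matching.

For each wire $\gamma$ of the matching, erase $\gamma$ and all blue wires that cross it. Merge its two end nodes through a thin corridor along $\gamma$. The result is a topological rectangle. Two of its opposite sides carry the marks of the two nodes, each as a parameter interval of length one. Join these marks by Lemma 7, and remove the two nodes.

The old wires and the new pieces now form longer curves. Erase the closed ones and those with an end that is not on a remaining node. Signs alternate along each curve, so the others are wires of a new diagram.

The number of crossings has increased by at most $o(M^2)$. Erasing an old wire frees two marks. Each free or unjoined mark of a removed node frees at most one mark of a remaining node. Hence $V$ increases by at most twice the sum of the quantities (i) and (ii), plus $o(1)$. So $E$ is multiplied by at most an absolute constant, up to $o(1)$.

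Now repeat the whole operation with the blue wires of the new diagram. A unit vector has a coordinate of absolute value at least $1/\sqrt2$. Thus, for large $M$, every node is red-rich or blue-rich. Every surviving unprotected node is therefore counted in (iii) in one of the two operations. All the stated bounds follow, with an absolute constant $K$. •

**Proof of Theorem 2.** By scaling, we take $a=1$. We may assume that $P>100$, because otherwise the assertion holds as soon as $\Lambda\ge100$. Consider a packing of $N$ rectangles with waste $w$. Dilate $\Omega$ and the centres of the rectangles by $1+\varepsilon$ about an interior point, keeping the sizes of the rectangles. They become pairwise disjoint and lie in the interior of the region. Letting $\varepsilon\to0$ at the end, we may thus assume that Lemma 4 applies.

Put
$$\lambda=\sqrt{2\log(2+|\Omega|/b+P)},\qquad r=\lceil\lambda\rceil.$$
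Then $\lambda\ge1$, and the initial diagram has $n_0=2N+p\le e^{\lambda^2}$ nodes. For any $\delta\le e^{-\lambda}/K$, apply Lemma 6 $r$ times, with the same $q$ protected nodes. The number of rounds does not depend on $M$. From now on we omit the terms $o(1)$, which disappear as $M\to\infty$. Let
$$H=K^r\left(2+\frac{w+\pi}\delta\right)\le\frac{6K^r(w+1)}\delta. \tag{12}$$
After $j$ rounds we have $E_j\le K^{j-r}H$, and $n_{j+1}\le e^{-\lambda}n_j+KE_j+Kq$. Summing geometric series, we obtain
$$E_r\le H,\qquad n_r\le1+2H+2Kq. \tag{13}$$
The total mismatch of all the removed pairs is at most $2H$.

For this theorem, take $q=0$ and $\delta=e^{-\lambda}/K$. Let $\psi$ satisfy (5), and consider the sum of $\psi(u)$ over the nodes. Initially, the two nodes of each rectangle cancel, so the sum is $\sum_{j=1}^p\psi(u_j)$, where the $u_j$ are the wall sides. Removing a pair with vectors $u$ and $v$ changes the sum by
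$$|\psi(u)+\psi(v)|=|\psi(u)-\psi(-v)|\le|u+v|.$$
The final sum has absolute value at most $n_r$. Therefore
$$\Big|\sum_{j=1}^p\psi(u_j)\Big|\le1+4H.$$

It remains to compare this sum with the integral in (4). On the arc of a step with chord $u$, length $\ell$ and turning $\varphi$, we have $|\tau-u|\le\varphi$. Also,
$$\ell-1=\int(u-\tau)\cdot u\,ds\le\ell\varphi.$$
By (11), the integral of $\psi(\tau)$ over this arc differs from $\psi(u)$ by at most $2\ell\varphi\le4\pi\varphi$. The last arc contributes at most $2\pi$. Hence
$$\alpha(\Omega)\le8\pi^2+2\pi+1+4H.$$
By (12), the right-hand side is at most $e^{C'\lambda}(w+1)$ for an absolute constant $C'$. This is the assertion. •

**Proof of Theorem 3.** We make the same reductions as in the previous proof, for a packing with at most $k$ directions. This time we protect the wall nodes, so $q=p\le P$, and we take $\delta=\rho e^{-\lambda}/(1000K)$. After $r$ rounds, (12) and (13) hold, and all wires still lie in the disc $S$.

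Call a wire of the final diagram *tight* if its mismatch is less than $\eta/16$. If $u$ and $v$ are the vectors of its end nodes, then the angle between $u$ and $-v$ is less than $\eta/8$.

Suppose that there is a tight red wire between two wall nodes, with vectors $u$ and $v$. We claim that, for any other such wire, the vectors $u'$ and $v'$ of its ends make angles less than $\eta/2$ with the line spanned by $u$. Otherwise $u,u',v,v'$ would occur in this cyclic order on the unit circle, or in the reverse one. The sides of a convex polygon occur in the cyclic order of their vectors. So the ends of the two wires would alternate on $\partial S$, and the wires would meet. This proves the claim, and the same argument applies to blue wires.

We thus obtain $k+2$ lines: the $k$ directions of the packing, and one line for each colour (chosen arbitrarily if there is no such wire). Call a wall side *good* if it makes an angle of at least $\eta/2$ with all these lines. No tight wire ends on the node of a good side, whether it comes from a wall node or from the node of a rectangle.

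Let $g$ be the number of good sides. By hypothesis, a part of $\partial\Omega$ of length at least $\rho P$ has its tangent at an angle of at least $\eta$ from all the lines. A step whose arc meets this part is good, unless its turning exceeds $\eta/2$. There are at most $4\pi/\eta$ steps with such a turning. By (11),
$$g\ge\frac{\rho P}{2\pi}-\frac{4\pi}\eta-1. \tag{14}$$

On the other hand, every node has at least $M-4$ marks. A mark on a good node is free, or is the end of a wire set aside in Lemma 5, or is the end of a regular wire with mismatch at least $\eta/16$. Applying Lemma 5 to both colours and using (13), we get
$$g\le H+12\delta n_r+\frac{2048H}\eta\le\frac{2050H}\eta+1+\frac{\rho P}{40}.$$
Together with (14), this gives $\rho\eta P/8\le2050H+15$. By (12), $H\le6000K^{\lambda+2}e^\lambda(w+1)/\rho$. Hence $\rho^2\eta P\le e^{C'\lambda}(w+1)$ for an absolute constant $C'$, as required. •

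**Proof of Corollary 1.** For fixed $\Omega$ and $\sigma$, we have $\Lambda=a^{-o(1)}$. Item 1 follows from Theorem 2 and (1). Item 3, and the bound on $W$ in item 2, follow from Theorem 1.

Finally, suppose that $\Omega$ is not a polygon, and fix $k$. The distribution of the tangent lines has infinite support. Choose $k+3$ directions in this support, and choose $\eta\le1$ so that their mutual angles are at least $4\eta$. Given any $k+2$ lines, one of the chosen directions makes an angle of at least $2\eta$ with all of them. The part of $\partial\Omega$ with tangent within $\eta$ of that direction has positive length. So Theorem 3 applies with some $\rho>0$ independent of $a$. Together with (1), it gives $W_k=a^{1+o(1)}$. •

**Proof of Theorem 4.** The quaternion $Q$ of a path is invariant under translation, multiplicative under concatenation, and inverted by reversal. The function $\|\cdot\|$ is the spherical distance from 1, so it is subadditive and invariant under conjugation. If a polygon is dissected into finitely many convex polygons, its boundary loop is a product of conjugates of their boundary loops. Thus $\|Q(\partial\,\cdot\,)\|$ is subadditive under such dissections.

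A side of length $a$ gives $-1$. So the boundary of a packed rectangle gives $(-1)G(-1)G^{-1}=1$, where $G$ corresponds to a side of length $b$.

Now let $T$ be a triangle, and dissect it into $m^2$ congruent triangles similar to $T$. For each of them, expanding (8) to second order and using $\mathbf{ij}-\mathbf{ji}=2\mathbf k$ gives
$$Q=1+\frac{2\pi^2|T|}{a^2m^2}\,\mathbf k+O(m^{-3}).$$
Summing and letting $m\to\infty$, we get $\|Q(\partial T)\|\le2\pi^2|T|/a^2$.

If $\Omega$ is a polygon, triangulating the uncovered part proves the theorem. In general, apply this case to convex polygons decreasing to $\Omega$. Their areas converge, and their unit tangents converge in $L^1$ under normalized arc length. So the solutions of (8) converge too.

For a rectangle, put $\beta_1=\pi L_1/a$ and $\beta_2=\pi L_2/a$. Then
$$Q=e^{\beta_1\mathbf i}e^{\beta_2\mathbf j}e^{-\beta_1\mathbf i}e^{-\beta_2\mathbf j},\qquad \operatorname{Re}Q=1-2\sin^2\beta_1\sin^2\beta_2,$$
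which gives (9).

For a disc, the unit tangent at arc length $s$ is $e^{\pi s\mathbf k/P}\,\mathbf i\,e^{-\pi s\mathbf k/P}$. The function $\widetilde Q=Q\,e^{\pi s\mathbf k/P}$ therefore satisfies $\widetilde Q'=\widetilde Q\,(\pi\mathbf i/a+\pi\mathbf k/P)$. At $s=P$ we find $\operatorname{Re}Q=-\cos\big(\pi\sqrt{1+P^2/a^2}\big)$, which gives (10). •
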